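# Reducing error growth in the double angle method for the matrix cosine

Claude

*Autonomous unpublished manuscript*

**Abstract.** The double angle method recovers $\cos(A)$ from $\cos(2^{-m}A)$ in $m\approx\log_2\|A\|$ steps. The rounding error bound of Higham and Smith for this process contains the factor $4.1^m$ and the product of the norms of all the iterates. We show that growth of order $4^m$ does occur in their algorithm, and that for real $A$ it can be prevented by subtracting a random integer multiple of $\pi I$, at the price of one matrix multiplication. Suppose $A$ has order $n$, $\|\mathrm e^{\mathrm itA}\|\le H\mathrm e^{\omega t}$ on $[0,1]$, and the level $\epsilon$ of the local errors is below an explicit threshold. Then with probability at least $1-\delta$ the error is at most $16\tau H^4\mathrm e^{\omega}2^m\epsilon$, where $\tau=35(n/\delta)\ln(\mathrm en/\delta)$. Forward stability follows, under the same conditions, when the eigenvectors are well conditioned and $\|\sin(A)\|$ is not small. The shift can be chosen deterministically if the eigenvalues are known. A variant removes the factor $\tau$, in exchange for $O(1+\log(n/\delta))$ further multiplications and a stronger dependence on the growth of $\mathrm e^{\mathrm itA}$.

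**Keywords:** matrix cosine, double angle formula, rounding error analysis, forward stability, Chebyshev polynomial, random shift

**AMS subject classification:** 65F60, 65G50

## 1. Introduction

Most algorithms for the cosine of $A\in\mathbb R^{n\times n}$ descend from that of Serbin and Blalock [13]. They approximate $C_0=\cos(2^{-m}A)$ and reach $C_m=\cos(A)$ through

$$C_i=2C_{i-1}^2-I,\qquad i=1,\dots,m. \tag{1.1}$$

Higham and Smith [9] take $m=\lceil\log_2\|A\|\rceil$ and start from the $[8,8]$ Padé approximant $r_{88}$. For computed iterates $\widehat C_i=C_i+E_i$ with $\|E_i\|\le0.05\|C_i\|$ they prove that

$$\|E_m\|\le 4.1^m\|E_0\|\prod_{i=0}^{m-1}\|C_i\|+\gamma_{n+1}\sum_{j=0}^{m-1}4.1^{m-1-j}\bigl(2.21\|C_j\|^2+1\bigr)\prod_{i=j+1}^{m-1}\|C_i\|. \tag{1.2}$$

Here and below the norm is the $\infty$-norm, $u$ is the unit roundoff, and $\gamma_k=ku/(1-ku)$. Even for iterates of norm 1 this bound grows faster than $\|A\|^2u$, whereas the conditioning of a symmetric problem accounts for an error of order $\|A\|u$ only. Whether the method is as accurate as the conditioning allows is left open in [9, section 5].

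Later work has mainly improved the initial approximation and the choice of $m$. Hargreaves and Higham [6] scale according to $\|A^2\|^{1/2}$ and vary the degree; see also [8, chapter 12]. Al-Mohy, Higham and Relton [2] obtain backward stability in exact arithmetic, Al-Mohy, Higham and Liu [1] treat arbitrary precision, and cheaper evaluation schemes appear in [12,14]. The forward stable behaviour in floating point arithmetic reported in [1,2] is an experimental finding. We know of no earlier analysis that guarantees growth below 4 per step for (1.1), even on the class of symmetric matrices.

Our aim is to obtain growth 2 per step without changing the recurrence. The identity

$$\cos(A)=(-1)^q\cos(A-\pi qI),\qquad q\in\mathbb Z,$$

is used in [9] to reduce the norm. We use it to keep the eigenvalues of the iterates away from $\pm1$. We define a measure $\rho_0$ of resonance and show that, for most $q$, it is bounded independently of $m$ (section 2). An estimate for Chebyshev polynomials (section 3) then lets us replace (1.2) by

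$$\|E_m\|\le16H^4\mathrm e^{\omega}\,2^m\rho_0\,\epsilon$$

for every real matrix and sufficiently small $\epsilon$ (section 4). Here $H$ and $\omega$ bound the growth of the intermediate cosines. The resulting algorithm and the main theorem are in section 5. Section 6 removes the factor $\rho_0$ by starting with a few complex squarings. Section 7 gives lower bounds, which show in particular that the algorithm of [9] is not forward stable, and describes the limits of our results.

We use the standard model of floating point arithmetic [7, section 2.2], without overflow or underflow, and write $\widetilde\gamma_k=\gamma_{ck}$ for an unspecified absolute constant $c$. All probabilities refer to the choice of $q$. Nothing statistical is assumed about the rounding errors.

## 2. Preprocessing

Scalar Chebyshev recurrences have long been known to lose accuracy near $\pm1$ [5]. To measure this effect in (1.1), put

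$$\nu(y)=\left\lceil\frac1{2\operatorname{dist}(y,\mathbb Z)}\right\rceil,\qquad y\in\mathbb R,$$

with $\nu(y)=\infty$ for integer $y$. Fix $m\ge3$ and let $h_i=2^{i-m}$. For $B\in\mathbb R^{n\times n}$ with eigenvalues $\lambda_1,\dots,\lambda_n$, define

$$d_i=\min\Bigl\{2^{m-i},\ \sum_{p=1}^n\nu\bigl(h_i\operatorname{Re}\lambda_p/\pi\bigr)\Bigr\},\qquad \rho_j=\rho_j(B)=\sum_{i=j}^m2^{-i}d_i,$$

and set $\rho_{m+1}=0$. For every $B$,

$$\rho_j\le\tfrac43\,2^{m-2j}. \tag{2.1}$$

We take $B=A-\pi qI$, with $q$ in

$$\mathcal Q=\{-Q/2,\dots,Q/2-1\},\qquad Q=2^{m-2}.$$

A random translation that keeps a spectrum away from a troublesome set is a familiar device in eigenvalue algorithms; see, for example, [3]. Here one translation has to serve all $m$ scales.

**Lemma 2.1.** Let $A\in\mathbb R^{n\times n}$, $0\le j\le m$, $0<\delta<1$, and

$$\tau=35(n/\delta)\ln(\mathrm en/\delta). \tag{2.2}$$

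If $q$ is uniformly distributed on $\mathcal Q$, then $\rho_j(A-\pi qI)\le2^{-j}\tau$ with probability at least $1-\delta$.

*Proof.* Let $\pi x_1,\dots,\pi x_n$ be the real parts of the eigenvalues of $A$. Fix $i$, put $K=2^{m-i}$, and let

$$Y_{ip}=\min\{K,\nu((x_p-q)/K)\},$$

so that $d_i\le\sum_pY_{ip}$. Each residue class modulo $K$ has probability at most $a_i/K$, where $a_0=4$, $a_1=2$, and $a_i=1$ for $i\ge2$.

Let $s$ be an integer with $1\le s<K$. If $Y_{ip}>s$ then $q$ is within $K/(2s)$ of $x_p+K\mathbb Z$, which leaves at most $K/s+1$ residue classes. Thus

$$\Pr(Y_{ip}>s)\le a_i(1/s+1/K). \tag{2.3}$$

For real $T\ge1$ it follows that

$$\mathbb E\min\{T,Y_{ip}\}\le1+\sum_{1\le s<\min\{T,K\}}\Pr(Y_{ip}>s)\le1+a_i(2+\ln T). \tag{2.4}$$

Now consider

$$\Phi=\sum_{k=0}^{m-j}\sum_{p=1}^n\min\{\tau,2^{-k}Y_{j+k,p}\}.$$

If $2^j\rho_j>\tau$ then $\Phi\ge\tau$. We have $a_{j+k}\le a_k$, $\sum_{k\ge0}2^{-k}a_k=5.5$ and $\sum_{k\ge0}k2^{-k}a_k=2.5$. Hence (2.4) with $T=2^k\tau$ gives

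$$\mathbb E\Phi\le n\sum_{k\ge0}2^{-k}\bigl(1+a_k(2+\ln\tau+k\ln2)\bigr)\le n(15+5.5\ln\tau).$$

Since $\ln\tau\le\ln35+2\ln(n/\delta)$, the right-hand side is at most $35n\ln(\mathrm en/\delta)=\delta\tau$. Markov's inequality completes the proof. $\square$

A good shift can also be found in a short list that depends only on $m$ and $n$.

**Lemma 2.2.** Let $P=2n(m+1)+1$ and $q_r=\lfloor rQ/P\rfloor-Q/2$ for $r=0,\dots,P-1$. For every $A\in\mathbb R^{n\times n}$ and $0\le j\le m$ there is an $r$ with $\rho_j(A-\pi q_rI)\le2^{-j}\tau$, where $\tau$ is given by (2.2) with $\delta=1/2$.

*Proof.* Repeat the preceding proof with $q=q_r$ and $r$ uniformly distributed. Since $P$ is odd, the numbers $rQ/(PK)$ are multiples of $1/(a_iP)$ that are distinct modulo 1. The event $Y_{ip}>s$ confines $rQ/(PK)$ modulo 1 to a fixed arc of length $1/s+1/K$, where the second term allows for the floor in $q_r$. So (2.3) holds with $1/P$ added to its right-hand side.

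This adds at most $T/P$ to (2.4), and at most $n(m+1)\tau/P<\tau/2$ to $\mathbb E\Phi$. Hence $\mathbb E\Phi<\tau$, and $\Phi<\tau$ for some $r$. $\square$

Given the eigenvalues, minimizing $\rho_j$ over this list takes $O(m^2n^2)$ operations.

## 3. Chebyshev polynomials

From now on $C_i=\cos(h_iB)$ with $B$ real. Let $H\ge1$ and $\omega\ge0$ be any constants such that

$$\|\cos(tB)\|\le H\mathrm e^{\omega t},\qquad0\le t\le1. \tag{3.1}$$

Put $w_i=\mathrm e^{\omega h_i}$, so that $w_i=w_{i-1}^2$ and $w_m=\mathrm e^\omega$. We write $T_k$ and $U_k$ for the Chebyshev polynomials of the first and second kinds.

The key step is a bound for $U_{k-1}(C_i)$ in which the usual factor $k$ is replaced by $d_i$. It rests on a classical fact (see [10] for background), which we prove for completeness.

**Lemma 3.1.** Let $r>0$ and $0<\phi\le\pi$. There is a polynomial $f$ of degree at most $\lceil\pi/\phi\rceil$, with nonnegative coefficients, such that $f(1)=1$ and $f(r\mathrm e^{\pm\mathrm i\phi})=0$.

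*Proof.* For $\phi=\pi$, normalize $x+r$. Otherwise let $s=\lceil\pi/\phi\rceil$ and normalize

$$(x/r)^s\sin\phi-(x/r)\sin(s\phi)+\sin((s-1)\phi).$$

This polynomial vanishes at $r\mathrm e^{\pm\mathrm i\phi}$. Its coefficients are nonnegative because $0<(s-1)\phi<\pi\le s\phi<2\pi$. $\square$

We now subtract a multiple of an annihilating polynomial, as Nikolski [11] and Szehr [15] do in bounding inverses and resolvents. Their estimates, and those of Davies and Simon [4], concern contractions or matrices with all powers bounded. We have information on a finite interval only, and lemma 3.1 keeps the degree within that range.

**Lemma 3.2.** If (3.1) holds and $1\le k\le2^{m-i}$, then $\|U_{k-1}(C_i)\|\le d_iHw_i^{k-1}$.

*Proof.* Let $\Theta=h_iB$, $W=\mathrm e^{2\mathrm i\Theta}$ and $s_k(x)=1+x+\dots+x^{k-1}$. Then

$$U_{k-1}(C_i)=\mathrm e^{-\mathrm i(k-1)\Theta}s_k(W). \tag{3.2}$$

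Put $d=\sum_p\nu(h_i\operatorname{Re}\lambda_p/\pi)$. We construct $b(x)=\sum_{l=0}^{k-1}b_lx^l$ with

$$b_l\ge0,\qquad b(1)=\min\{k,d\}\le d_i,\qquad b(W)=s_k(W).$$

If $k\le d$, take $b=s_k$. Suppose $d<k$. The eigenvalues of $W$ have arguments $\pm2\pi\operatorname{dist}(h_i\operatorname{Re}\lambda_p/\pi,\mathbb Z)$, none of which is zero. Apply lemma 3.1 to each eigenvalue, counted with multiplicity, and let $f$ be the product of the $n$ polynomials obtained. Then $f$ has degree at most $d$ and nonnegative coefficients summing to 1, and $f(W)=0$ by the Cayley–Hamilton theorem. The polynomial $fs_{k-d}$ has degree less than $k$ and coefficients in $[0,1]$ summing to $k-d$. So $b=s_k-fs_{k-d}$ has the required properties.

Substitute $b$ for $s_k$ in (3.2) and take entrywise real parts. Since $B$ is real,

$$U_{k-1}(C_i)=\sum_{l=0}^{k-1}b_l\cos\bigl((2l-k+1)\Theta\bigr).$$

By (3.1), each cosine has norm at most $Hw_i^{k-1}$. $\square$

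For $0\le i\le l\le m$, the steps from $C_i$ to $C_l$ evaluate $T_K$ with $K=2^{l-i}$. Let $L_{i,l}$ denote the Fréchet derivative of this polynomial at $C_i$.

**Lemma 3.3.** If (3.1) holds, then for every $E$,

$$\|L_{i,l}(E)\|\le2d_iH^2\,\frac{h_lw_l}{h_iw_i}\,\|E\|.$$

*Proof.* Let $D_k$ be the derivative of $T_k$ at $C_i$ in the direction $E$. Differentiating the three-term recurrence gives $D_0=0$, $D_1=E$ and

$$D_{k+1}=2C_iD_k-D_{k-1}+2ET_k(C_i).$$

Therefore

$$D_K=U_{K-1}(C_i)E+2\sum_{k=1}^{K-1}U_{K-1-k}(C_i)\,E\,T_k(C_i).$$

By lemma 3.2 and $\|T_k(C_i)\|\le Hw_i^k$, we have $\|D_K\|\le(2K-1)d_iH^2w_i^{K-1}\|E\|$. Finally, $K=h_l/h_i$ and $w_i^K=w_l$. $\square$

## 4. Error analysis

The computed matrices $\widehat C_i=C_i+E_i$ satisfy

$$\widehat C_i=2\widehat C_{i-1}^2-I+R_i,\qquad\|R_i\|\le\epsilon\bigl(2\|\widehat C_{i-1}\|^2+1\bigr) \tag{4.1}$$

for any $\epsilon\ge\gamma_{n+1}$ [9, (5.2)]. We carry each local error through all the remaining steps before taking norms. For use in section 6, the recurrence may start at any index $j$.

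**Lemma 4.1.** Let $0\le j\le m$. Assume (3.1), and assume (4.1) for $j<i\le m$. Suppose that $\|L_{j,l}(E_j)\|\le\alpha h_lw_l$ for $j\le l\le m$, and that $\beta$ satisfies

$$\alpha+8H^42^m\rho_{j+1}\epsilon\le\beta\le\frac1{4mH^2}.$$

Then $\|E_l\|\le2\beta h_lw_l$ for $j\le l\le m$.

*Proof.* We have $E_i=L_{i-1,i}(E_{i-1})+R_i+2E_{i-1}^2$. The chain rule gives the exact relation

$$E_l=L_{j,l}(E_j)+\sum_{i=j+1}^lL_{i,l}\bigl(R_i+2E_{i-1}^2\bigr). \tag{4.2}$$

The claim holds for $l=j$, since $L_{j,j}$ is the identity. Suppose it holds for all indices from $j$ to $l-1$. For $j<i\le l$ we have $h_{i-1}\le1/2$ and $\beta\le1/8$, so $\|\widehat C_{i-1}\|\le\frac98Hw_{i-1}$. Consequently

$$\|R_i\|\le4\epsilon H^2w_i,\qquad\|2E_{i-1}^2\|\le2\beta^2h_i^2w_i.$$

Insert these bounds in (4.2), and use lemma 3.3 and $h_id_i\le1$:

$$\frac{\|E_l\|}{h_lw_l}\le\alpha+\sum_{i=j+1}^l\bigl(8\epsilon H^42^{m-i}d_i+4H^2\beta^2h_id_i\bigr)\le\beta+4mH^2\beta^2\le2\beta.\qquad\square$$

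**Theorem 4.2.** Let $B\in\mathbb R^{n\times n}$ satisfy (3.1), and let $m\ge3$. Suppose that $\|E_0\|\le\epsilon$, that (4.1) holds for $1\le i\le m$, and that $32mH^62^m\rho_0(B)\epsilon\le1$. Then

$$\|\widehat C_m-\cos(B)\|\le16H^4\mathrm e^{\omega}\,2^m\rho_0(B)\,\epsilon. \tag{4.3}$$

*Proof.* By lemma 3.3 we may apply lemma 4.1 with $j=0$, $\alpha=2^{m+1}d_0H^2\epsilon$ and $\beta=8H^42^m\rho_0\epsilon$. $\square$

No higher order terms are omitted in (4.3), and $B$ need not be diagonalizable. The initial approximation is arbitrary, so the theorem applies to (1.1) wherever it is used with a real matrix. Even without a shift, (2.1) gives the bound $22H^4\mathrm e^\omega4^m\epsilon$, in which a fixed power of $H$ takes the place of the product of $m$ norms in (1.2).

## 5. Algorithm

We assume $\|A\|>2$, since otherwise at most one double angle step is needed. Any norm-reducing transformations can be applied first, in which case $A$ denotes their result.

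**Algorithm 5.1.** For $A\in\mathbb R^{n\times n}$ with $\|A\|>2$, the following steps produce $X\approx\cos(A)$.

> $m=\lceil\log_2\|A\|\rceil+1$
>
> Draw $q$ uniformly from $\mathcal Q$ and set $B=A-\pi qI$.
>
> $C_0=r_{88}(2^{-m}B)$
>
> for $i=1:m$, $\ C_i=2C_{i-1}^2-I$, end
>
> $X=(-1)^qC_m$

The cost is $5+\lceil\log_2\|A\|\rceil$ real matrix multiplications and one solve with $n$ right-hand sides. This is one multiplication more than [9, algorithm 6.1] uses at the same norm.

We have $\|2^{-m}B\|\le1/2+\pi/8<0.9$. For arguments of norm at most 1, [9, section 4] bounds the truncation error of $r_{88}$ by $1.49\times10^{-16}$ and its evaluation error by a quantity of order $nu$. Rounding the shift changes $2^{-m}B$ by at most $\gamma_3$, and hence changes its cosine by at most $\gamma_3\sinh1$. In IEEE double precision, therefore, both $\|E_0\|\le\epsilon$ and (4.1) hold with $\epsilon=\widetilde\gamma_n$. In other precisions $r_{88}$ should be replaced by an approximant of matching accuracy.

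Let $H\ge1$ and $\omega\ge0$ satisfy

$$\|\mathrm e^{\mathrm itA}\|\le H\mathrm e^{\omega t},\qquad0\le t\le1. \tag{5.1}$$

Such constants exist for every $A$. Since $\cos(tB)=\operatorname{Re}(\mathrm e^{-\mathrm it\pi q}\mathrm e^{\mathrm itA})$, they satisfy (3.1) for every $q$.

**Theorem 5.2.** Let $A\in\mathbb R^{n\times n}$ satisfy $\|A\|>2$ and (5.1). Let $0<\delta<1$ and $\tau=35(n/\delta)\ln(\mathrm en/\delta)$. Suppose that algorithm 5.1 is executed with $\|E_0\|\le\epsilon$ and (4.1), where

$$128\,mH^6\tau\|A\|\epsilon\le1.$$

Then, with probability at least $1-\delta$, the computed result satisfies

$$\|\widehat X-\cos(A)\|\le64\,\tau H^4\mathrm e^{\omega}\|A\|\,\epsilon. \tag{5.2}$$

If $\delta=1/2$ and $q$ is instead chosen to minimize $\rho_0$ over the list in lemma 2.2, then (5.2) holds with certainty.

*Proof.* We have $2^m<4\|A\|$, so theorem 4.2 gives (5.2) whenever $\rho_0(B)\le\tau$. Apply lemma 2.1 or lemma 2.2 with $j=0$. $\square$

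The deterministic choice does not need exact eigenvalues. Suppose it is made from those of a real matrix $A+\Delta$ with $\|\Delta\|\le\epsilon\|A\|$. Variation of constants and Gronwall's inequality give

$$\|\mathrm e^{\mathrm it(A+\Delta)}\|\le H\mathrm e^{(\omega+H\|\Delta\|)t},\qquad\|\cos(A+\Delta)-\cos(A)\|\le H^2\|\Delta\|\,\mathrm e^{\omega+H\|\Delta\|}.$$

Moreover $H\|\Delta\|\le1$, and $\widehat C_0$ is within $2\epsilon$ of $\cos(2^{-m}(B+\Delta))$. Applying theorem 4.2 to $B+\Delta$ shows that theorem 5.2 remains true with larger absolute constants.

We can now compare the error with the conditioning. Let $\operatorname{cond}(A)$ be the relative condition number of the cosine in the $\infty$-norm.

**Corollary 5.3.** Let $A=V\Lambda V^{-1}$ with $\Lambda$ diagonal, and suppose that $\cos(A)$ and $\sin(A)$ are nonzero. Then (5.1) holds with $H=\|V\|\|V^{-1}\|$ and $\omega=\max_p|\operatorname{Im}\Lambda_{pp}|$. With these constants, (5.2) implies

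$$\frac{\|\widehat X-\cos(A)\|}{\|\cos(A)\|}\le64\,\tau H^4\Bigl(2+\frac1{\|\sin(A)\|}\Bigr)\operatorname{cond}(A)\,\epsilon.$$

*Proof.* The first assertion is immediate. Perturbing $A$ by multiples of $I$ shows that $\operatorname{cond}(A)\ge\|A\|\|\sin(A)\|/\|\cos(A)\|$. Since $|\sin z|\ge|\sinh(\operatorname{Im}z)|$, we also have $\mathrm e^\omega\le1+2\sinh\omega\le1+2\|\sin(A)\|$. $\square$

For normal $A$ one can take $H\le n$. Thus, under the conditions of theorem 5.2, the algorithm is forward stable on real normal matrices with $\|\sin(A)\|$ bounded away from zero, with a constant that is polynomial in $n/\delta$ and independent of $\|A\|$.

## 6. A hybrid algorithm

Lemma 2.1 shows that the factor $\tau$ comes from the first $\log_2\tau$ steps. We can carry out those steps on $Z_i=\mathrm e^{\mathrm ih_iB}$ instead. Simply taking the real part of the computed $Z_j$ would pass an unstructured error of order $2^j\epsilon$ to the recurrence. We therefore insert a Newton–Schulz step [8, chapter 8], with the entrywise conjugate $\overline Z$ in place of the conjugate transpose.

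**Algorithm 6.1.** For $A\in\mathbb R^{n\times n}$ with $\|A\|>2$, and $0<\delta<1$, the following steps produce $X\approx\cos(A)$.

> Choose $m$, $q$ and $B$ as in algorithm 5.1.
>
> $j=\min\{\lceil m/2\rceil,\lceil\log_2\tau\rceil\}$, with $\tau$ from (2.2)
>
> $Z_0=$ Taylor approximation to $\exp(\mathrm i2^{-m}B)$
>
> for $i=1:j$, $\ Z_i=Z_{i-1}^2$, end
>
> $C_j=\frac12\operatorname{Re}\bigl(3Z_j-Z_j\overline{Z_j}Z_j\bigr)$
>
> for $i=j+1:m$, $\ C_i=2C_{i-1}^2-I$, end
>
> $X=(-1)^qC_m$

The square of $C+\mathrm iS$ can be formed from $C^2$, $S^2$ and $(C+S)^2$. At a fixed precision the total cost is therefore $m+2j+O(1)$ real multiplications, compared with $3m+O(1)$ if such squarings are used throughout.

Besides (4.1), we assume that the errors committed in forming $\widehat Z_0$, in each squaring, and in forming $\widehat C_j$ are bounded by

$$\epsilon,\qquad\epsilon\|\widehat Z_{i-1}\|^2,\qquad\epsilon\bigl(\|\widehat Z_j\|+\|\widehat Z_j\|^3\bigr), \tag{6.1}$$

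respectively. The standard bounds for matrix products [7, chapter 3] give (6.1) with $\epsilon=\widetilde\gamma_n$. Taylor degree 18 is enough in double precision.

**Theorem 6.2.** Let $A\in\mathbb R^{n\times n}$ satisfy $\|A\|>2$ and (5.1), and put $\mu=H\exp(2^{j-m}\omega)$. Suppose that algorithm 6.1 is executed subject to (4.1) and (6.1), where $384\,m\mu^8\|A\|\epsilon\le1$. Then, with probability at least $1-\delta$,

$$\|\widehat X-\cos(A)\|\le192\,\mu^6\mathrm e^{\omega}\|A\|\,\epsilon.$$

If the algorithm is run with $j=\lceil m/2\rceil$, the bound holds for every $q\in\mathcal Q$, including $q=0$.

*Proof.* By (2.1) and lemma 2.1, it suffices to prove the bound when $\rho_j\le4/3$. Put $g=8\mu^4\epsilon$ and $\beta=24\mu^62^m\epsilon$. The hypothesis gives

$$4m\mu^2\beta\le1,\qquad\mu^2g\,2^m\le1/8. \tag{6.2}$$

Since $B$ is real, $\|\mathrm e^{\mathrm itB}\|\le H\mathrm e^{\omega|t|}$ for $|t|\le1$. In particular $\|\mathrm e^{\mathrm itB}\|\le\mu$ for $|t|\le h_j$.

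*The squarings.* Write $\widehat Z_l=Z_l+G_l$, where $Z_l=\mathrm e^{\mathrm ih_lB}$. We show by induction that $\|G_l\|\le2^lg$ for $l\le j$. We have $G_i=Z_{i-1}G_{i-1}+G_{i-1}Z_{i-1}+F_i$, where $F_i$ is $G_{i-1}^2$ plus the rounding error. For $1\le i\le l$, the induction hypothesis and (6.2) give $\|F_i\|\le2\mu^2\epsilon+4^{i-1}g^2$. The derivative of the $2^{l-i}$th power at $Z_i$ has norm at most $2^{l-i}\mu^2$. Together with $\|G_0\|\le\epsilon$, this yields

$$\|G_l\|\le2^l\mu^2\bigl(4\mu^2\epsilon+2^{l-1}g^2\bigr)\le2^lg.$$

*The correction.* Write $Z=Z_j$ and $G=G_j$. We have $\overline Z=Z^{-1}$, and so $\operatorname{Re}(Z\overline GZ)=\operatorname{Re}(Z^{-1}GZ^{-1})$. Expanding the formula for $\widehat C_j$ gives

$$E_j=\operatorname{Re}J+F,\qquad J=\tfrac12\bigl(G-Z^{-1}GZ^{-1}\bigr),\qquad\|F\|\le3\mu^3\epsilon+2\mu\|G\|^2.$$

Let $j\le l\le m$ and $K=2^{l-j}$. Differentiate the identity $T_K\bigl(\frac12(Y+Y^{-1})\bigr)=\frac12(Y^K+Y^{-K})$ at $Y=Z$ in the direction $G$:

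$$L_{j,l}(J)=\frac12\sum_{k=0}^{K-1}\bigl(Z^kGZ^{K-1-k}-Z^{-k-1}GZ^{k-K}\bigr).$$

As $C_j$ is real, $L_{j,l}$ commutes with taking real parts. Hence

$$\|L_{j,l}(\operatorname{Re}J)\|\le KH^2w_j^{K+1}\|G\|\le2^l\mu^2g\,w_l=8\mu^62^m\epsilon\,h_lw_l.$$

The factor $d_j$ is absent from this estimate, which is the purpose of the correction. For $F$, lemma 3.3, the inequality $d_j\le2^{m-j}$ and (6.2) give

$$\frac{\|L_{j,l}(F)\|}{h_lw_l}\le6\mu^52^{m-j}d_j\epsilon+4\mu^3g^24^m\le\mu^52^m\epsilon\,(6\cdot2^{-j}d_j+4).$$

*The double angle steps.* In lemma 4.1 we may now take $\alpha=\mu^62^m\epsilon(12+6\cdot2^{-j}d_j)$. Then

$$\alpha+8H^42^m\rho_{j+1}\epsilon\le\mu^62^m\epsilon\,(12+8\rho_j)\le\beta.$$

The lemma gives $\|E_m\|\le2\beta\mathrm e^\omega$, and $2^m<4\|A\|$ completes the proof. $\square$

## 7. Examples and limitations

Our first example shows that the improvement from $4^m$ to $2^m$ could not have come from a better analysis of the original algorithm. It concerns actual floating point errors.

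**Theorem 7.1.** Consider [9, algorithm 6.1] in binary arithmetic, with initial error $\|E_0\|\le\epsilon$. Let $m\ge3$ and $4^m(2\epsilon+u)\le1/2$. There is a floating point number $x\in[1,2]$ such that, for $A=\operatorname{diag}(2^m,-2^m,x)$,

$$\|\widehat X-\cos(A)\|\ge\frac{4^mu}5,\qquad\frac{\|\widehat X-\cos(A)\|}{\|\cos(A)\|}\ge\frac{\|A\|}5\operatorname{cond}(A)\,u.$$

*Proof.* On these matrices the algorithm neither shifts nor balances, and it takes $m$ steps. As $x$ varies, the $(3,3)$ entry of $\widehat C_0$ stays in a subinterval of $[1/2,2]$ of length at most $\frac32\,4^{-m}+2\epsilon$. Floating point numbers there are at least $u$ apart, so this entry takes at most $2/(4^mu)$ values. It determines the $(3,3)$ entry of $\widehat X$, which therefore takes no more values.

Let $\eta$ be the largest error in the latter entry. Every point of $[\cos2,\cos1]$ is within $u$ of $\cos x$ for some floating point $x\in[1,2]$, and so within $\eta+u$ of a computed value. The interval is longer than $0.95$. Hence $4(\eta+u)/(4^mu)\ge0.95$, which gives $\eta\ge4^mu/5$.

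Finally, the derivative of the cosine at a real diagonal matrix multiplies each entry by a divided difference of modulus at most 1. Thus $\operatorname{cond}(A)\le2^m/\|\cos(A)\|$. $\square$

For these matrices $H=1$, $\omega=0$ and $\|\sin(A)\|>0.8$, so they lie in the class covered by corollary 5.3.

The Pascal matrix in [9, table 2] is consistent with this picture. It has eigenvalues in $(0,1]$, so $d_0=2^m$ without a shift. The reported error is $1.4\times10^{-8}$, close to $4^{13}u\approx7.5\times10^{-9}$. With preprocessing it falls to $1.7\times10^{-11}$, although $m=13$ in both runs.

The next example shows that shifting alone cannot remove a factor $n$ from the worst-case amplification of local errors.

**Theorem 7.2.** Let $n\le K$ be powers of 2, and let $A=\pi\operatorname{diag}(pK/n+1/2)_{p=0}^{n-1}$. For every integer $q$ and every $m\ge\log_2K$, the recurrence for $B=A-\pi qI$ satisfies

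$$\|L_{i,m}(I)\|\ge n\|A\|/5,\qquad i=m-\log_2K.$$

*Proof.* The diagonal entries of $h_iB$ are $\theta_p=\pi\bigl(p/n+(1/2-q)/K\bigr)$. All of them have $|\sin K\theta_p|=1$, and at least one has $0<|\sin\theta_p|\le\pi/(2n)$. Since $L_{i,m}(I)=T_K'(C_i)$ and $T_K'(\cos\theta)=K\sin(K\theta)/\sin\theta$, the norm is at least $2nK/\pi$. Also $\|A\|\le\pi K$ and $2/\pi^2>1/5$. $\square$

The other leading terms are forced by familiar arguments. Changing $A$ by $u\|A\|I$ changes the cosine by $u\|A\|\|\sin(A)\|$ to first order, so linear growth in $\|A\|$ is inherent in the problem. As for cost, a fixed scheme with $k$ multiplications and solves evaluates a rational function of degree at most $2^k$. An approximation to the cosine with error less than 1 on $[-a,a]$ has at least $2\lfloor a/\pi\rfloor$ zeros, so such a scheme needs $k\ge\log_2a-O(1)$.

We have not proved forward stability for all matrices. The constant $H$ can be large for highly nonnormal $A$, and corollary 5.3 weakens when $\|\sin(A)\|$ is small. A shift can also be harmful. If $A^2=0$, then (3.1) holds for $B=A$ with $H=1$ and $\omega=0$, whereas the shifted iterates can have norm of order $\|A\|$; theorem 4.2 with $q=0$ is then the better result. Finally, the estimate $\rho_0\le\tau$ improves on (2.1) only when $2^m$ exceeds about $\tau$, a restriction that theorem 6.2 does not share. All our bounds are worst-case, and we have not carried out numerical experiments.
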